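# FLATNESS AND STRICT POSITIVITY ARE UNDECIDABLE ON THE NONCOMMUTATIVE TV SCREEN IN THREE VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the noncommutative ball $\sum_i X_i^2\preceq 1$, the smallest eigenvalue of a polynomial is computed by one semidefinite program and is attained at matrices of known size. We consider the TV screen $X^4+Y^4+Z^4\preceq1$ and, more generally, the sets $\sum_{i=1}^nX_i^{2k}\preceq1$ with $n\ge3$ and $k\ge2$. On each of them, no algorithm decides whether a given integer polynomial is positive definite at all matrix points, whether its smallest eigenvalue is attained at matrices, or whether Lasserre's relaxation scheme ever has a flat optimal solution. This holds already for polynomials of one sufficiently large degree.

The main tool is a propagation phenomenon: under the defining inequality, finitely many commutation relations at one vector force commutativity on an invariant subspace. This allows infinite linear programs, and through them counter machines, to be encoded in the objective.

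*2020 Mathematics Subject Classification.* Primary 90C22, 14P10; Secondary 03D35, 47A57.

*Key words and phrases.* noncommutative polynomial, eigenvalue optimization, flat extension, TV screen, matrix inequality, undecidability.

## 1. Introduction

Free real algebraic geometry is concerned with polynomial inequalities that hold for matrices of every size. Such inequalities occur in systems engineering [HMdOP08] and in quantum information [PNA10], and one would like to verify them by computer. The standard method is the noncommutative (nc) version of Lasserre's relaxation scheme [PNA10]. It produces lower bounds for the smallest eigenvalue of an nc polynomial under nc constraints. A rank condition, called *flatness*, certifies that a bound is exact and yields a matrix minimizer.

For convex constraints this method is complete [CKP12, HKM12]. Klep and Povh [KP16] adapted Nie's randomization technique [Nie14] to search for flat solutions in general, and proved that it succeeds on the nc ball and the nc polydisc. They also tested it on the standard nonconvex examples, the TV screens defined by $1-X^4-Y^4$ and $1-X^4-Y^4-Z^4$, where all 500 random instances gave flat solutions. They left open for which constraints flat solutions exist [KP16, Remark 3.2].

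Several obstructions are known for other constraints. Alekseev, Netzer and Thom [ANT19] constructed finitely generated quadratic modules with finite-dimensional sections that are not semialgebraic. The undecidability theorems of [Slo19, JNVWY20, MSZ23] concern variables subject to equations, such as commutation between two families of operators. On the $C^*$-algebraic side, finite-dimensional optimizers exist when all irreducible representations are finite-dimensional [HL21]. Otherwise they fail to exist for some element, which need not be a polynomial [CS19]. None of these results decides the matter for a TV screen. Its variables satisfy no equation, and its scalar points form a smooth convex body; see [HKM16] for the geometry of such sets.

### 1.1. Contribution and reader's guide

We show that eigenvalue optimization under the single constraint $1-\sum_{i=1}^nX_i^{2k}$ encodes the halting problem whenever $n\ge3$ and $k\ge2$. In particular, no algorithm decides, given an integer polynomial $f$, whether

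$$A^4+B^4+C^4\preceq I\quad\Longrightarrow\quad f(A,B,C)\succ0$$

holds for symmetric matrices of all sizes. Nor can any algorithm decide whether a flat solution will eventually appear. For $n\ge3$ these questions are thus decidable exactly when $k=1$. We do not settle the case $n=2$, or the corresponding question for the non-strict inequality $f\succeq0$.

The results are stated in Section 3. Section 4 shows that commutativity propagates from one vector to an invariant subspace. In Section 5 we use this to express infinite systems of linear equations in nonnegative unknowns. Section 6 simulates counter machines by such systems and completes the proof.

## 2. Preliminaries

### 2.1. Notation

We write $\mathbb R\langle\underline X\rangle$ for the free algebra on symmetric variables $\underline X=(X_1,\dots,X_n)$. Its elements of degree at most $s$ form the space $\mathbb R\langle\underline X\rangle_s$, of dimension $\sigma(s)$. The first three variables are also called $X,Y,Z$.

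Inequalities between real vectors are entrywise, $v_+$ is the entrywise positive part of $v$, and $\mathbf 1$ is the all-ones vector. We put $\delta_1=1$ and $\delta_l=0$ for $l\ne1$.

### 2.2. Nc semialgebraic sets

Throughout,

$$S=\{g\},\qquad g=1-\sum_{i=1}^nX_i^{2k}.$$

Let $\mathcal D_S$ be the set of tuples $\underline A$ of real symmetric matrices, of any size, with $g(\underline A)\succeq0$. Allowing bounded self-adjoint operators on separable real Hilbert spaces gives $\mathcal D_S^\infty\supseteq\mathcal D_S$. For symmetric $f$ put

$$f_\star=\inf\{\langle f(\underline A)\eta,\eta\rangle\mid \underline A\in\mathcal D_S^\infty,\ \|\eta\|=1\}.$$

A pair $(\underline A,\eta)$ attaining the infimum is a *minimizer*. It is a *matrix minimizer* if $\underline A\in\mathcal D_S$. The following lemma is standard; for its second part compare [LS12].

**Lemma 2.1.** *Every symmetric $f$ has a minimizer, and $f_\star$ is also the infimum over $\mathcal D_S$.*

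*Proof.* Along a subsequence of a minimizing sequence, the functionals $p\mapsto\langle p(\underline A)\eta,\eta\rangle$ converge pointwise to some $L$. We have $0\le L(p^*X_i^2p)\le L(p^*p)$ and $L(p^*gp)\ge0$ for all $p$. The Gelfand-Naimark-Segal construction therefore gives a minimizer $(\underline A,\eta)$.

Take a quasicentral approximate unit for $\underline A$, that is, finite rank operators $0\preceq T_\nu\preceq I$ tending strongly to $I$ with $\|[T_\nu,A_i]\|\to0$. Then $\sum_i(T_\nu A_iT_\nu)^{2k}$ differs by $o(1)$ in norm from $\sum_iA_i^kT_\nu^{4k}A_i^k\preceq I$. After rescaling by factors tending to $1$, the finite rank tuples $T_\nu\underline AT_\nu$ satisfy the constraint and tend strongly to $\underline A$. ∎

### 2.3. Flatness

Let $\deg f\le2d$ and $s\ge\max\{d,k\}$. The relaxation of order $s$ is

$$f^{(s)}=\inf\{L(f)\mid L(1)=1,\ L(p^*p)\ge0,\ L(q^*gq)\ge0\}.\tag{1}$$

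Here $L$ is a symmetric linear functional on $\mathbb R\langle\underline X\rangle_{2s}$, and the conditions range over $\deg p\le s$ and $\deg q\le s-k$. The values $f^{(s)}$ increase to $f_\star$ [HM04, PNA10].

For $s\ge d+k$, a feasible $L$ is *flat* if its Hankel matrix $(L(u^*v))_{u,v}$, indexed by words of degree at most $s$, has the same rank as the submatrix indexed by words of degree at most $s-k$. If (1) has a flat optimal solution, then $f^{(s)}=f_\star$ and $f$ has a matrix minimizer of size at most $\sigma(s)$ [PNA10, Theorem 2].

A *zero* of a finite set $\mathcal R$ of polynomials is a pair $(\underline A,\eta)$ with $\eta\neq0$ and $\rho(\underline A)\eta=0$ for all $\rho\in\mathcal R$. We say that it lies in $\mathcal D_S$, or in $\mathcal D_S^\infty$, if $\underline A$ does.

**Lemma 2.2.** *Let $f=\sum_{\rho\in\mathcal R}\rho^*\rho$. Then $f_\star=0$ if and only if $\mathcal R$ has a zero in $\mathcal D_S^\infty$. In that case the following are equivalent:*

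(i) *$\mathcal R$ has a zero in $\mathcal D_S$;*

(ii) *$f$ fails to be positive definite at some point of $\mathcal D_S$;*

(iii) *$f$ has a matrix minimizer;*

(iv) *for some $s$, problem (1) has a flat optimal solution.*

*Proof.* The first assertion follows from Lemma 2.1. Clearly (i), (ii) and (iii) are equivalent, and we have just recalled that (iv) implies (iii).

Given a matrix minimizer, $L(p)=\langle p(\underline A)\eta,\eta\rangle$ is feasible at every order. It is optimal because $L(f)=0$ and $f$ is a sum of hermitian squares. The ranks of its Hankel matrices are nondecreasing and bounded by the size of $\underline A$, so $L$ is flat for large $s$. ∎

## 3. Eigenvalue Optimization over TV Screens

Recall that a set of natural numbers is *recursively enumerable* if it is the set of inputs on which some program halts. Our main result realizes every such set in eigenvalue optimization.

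**Theorem 3.1.** *Let $n\ge3$ and $k\ge2$, and let $W\subseteq\mathbb N$ be recursively enumerable. There are sums of hermitian squares $f_e,h_e\in\mathbb Z\langle X,Y,Z\rangle$, $e\in\mathbb N$, such that*

(i) *$(f_e)_\star=0$ for all $e$, and $f_e$ has a matrix minimizer if and only if $e\in W$;*

(ii) *$(h_e)_\star>0$ if and only if $e\in W$.*

*The degrees of $f_e$ and $h_e$ are bounded independently of $e$, and their coefficients are integer polynomials in $e$.*

The proof is completed in Subsection 6.3. We first draw the consequences.

**Corollary 3.2.** *Let $n\ge3$ and $k\ge2$. There is $d\ge k$ such that each of the following questions about a symmetric integer polynomial $f$ of degree at most $2d$ is undecidable.*

(a) *Is $f(\underline A)\succ0$ for all $\underline A\in\mathcal D_S$?*

(b) *Does $f$ have a matrix minimizer?*

(c) *Does (1) have a flat optimal solution for some $s$?*

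(d) *Is there $\varepsilon>0$ with $f(\underline A)\succeq\varepsilon I$ for all $\underline A\in\mathcal D_S$?*

(e) *Is $f^{(s)}=f_\star$? Here $s\ge d$ is any fixed order.*

*Moreover, no computable function of $f$ bounds the size of the smallest matrix minimizer whenever one exists.*

*Proof.* Apply Theorem 3.1 to a set $W$ that is not recursive. Part (i) and Lemma 2.2 give (a), (b) and (c). Part (ii) and Lemma 2.1 give (d).

For (e), note that $h_e^{(s)}\ge0$. Hence $(h_e)_\star>0$ if and only if $h_e^{(s)}>0$ or $h_e^{(s)}\ne(h_e)_\star$. The first alternative is decidable by Tarski's decision procedure, so the second is not.

Tarski's procedure also decides whether $f_e$ is singular at a point of $\mathcal D_S$ of a given size. A computable bound on the size would therefore decide $W$. ∎

**Remark 3.3.** For $k=1$ all five questions are decidable. On the ball, flat optimal solutions always exist and $f_\star$ is attained at matrices of size at most $\sigma(d)$; see [CKP12] and [KP16, Theorem 3.1]. Tarski's procedure then applies.

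**Remark 3.4.** For every $k$, the number $f_\star$ can be computed to any prescribed accuracy: (1) gives convergent lower bounds, and Lemma 2.1 gives convergent upper bounds (cf. [FNT14]). Corollary 3.2 thus holds in a setting where the obstruction to approximation found in [JNVWY20] is absent.

## 4. Propagation of Commutativity

From now on $n\ge3$ and $k\ge2$. In this section $A,B,C$ are bounded self-adjoint operators on a Hilbert space $\mathscr H$ with

$$A^{2k}+B^{2k}+C^{2k}\preceq I.\tag{2}$$

The first three entries of any tuple in $\mathcal D_S^\infty$ satisfy (2).

### 4.1. From one vector to an invariant subspace

For an integer $j\ge0$ put $\kappa_j=1+4^{-jk}$. Let $\mathcal R_j$ be the finite set consisting of $\kappa_jX^{2k}+Z^{2k}-1$ and the polynomials

$$X^{2a}Z^b-Z^bX^{2a},\qquad 4^{ja}Y^{2a}Z^b-Z^bX^{2a}\qquad(0\le a<k,\ 0\le b<2k).$$

**Proposition 4.1.** *The closed subspace*

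$$\mathscr H_j=\{\eta\in\mathscr H\mid\rho(A,B,C)\eta=0\text{ for all }\rho\in\mathcal R_j\}$$

*is invariant under $A^2$, $B^2$ and $C$. On it,*

$$A^2C=CA^2,\qquad B^2=4^{-j}A^2,\qquad\kappa_jA^{2k}+C^{2k}=I.\tag{3}$$

We borrow the word "propagation" from the theory of weighted shifts, where positivity likewise turns one equality into infinitely many [Sta66].

*Proof.* We may complexify $\mathscr H$. Put

$$T=T_1=A^2,\qquad T_2=4^jB^2,\qquad c_1=1,\qquad c_2=4^{-jk},\qquad\kappa=c_1+c_2.$$

Fix $\eta\in\mathscr H_j$. For $i=1,2$ and univariate polynomials $u,v$ with $\deg u<k$ and $\deg v<2k$, we have

$$u(T_i)v(C)\eta=v(C)u(T)\eta.\tag{4}$$

Let $\omega=\exp(\pi\sqrt{-1}/k)$. It is not real, because $k\ge2$. For $\tau>0$ set

$$t=\omega\tau,\qquad z=\omega(1-\kappa t^k)^{1/(2k)}.$$

Then $t$ and $z$ are not real, while $t^k=-\tau^k$ and $z^{2k}=1-\kappa t^k$ are real. Hence

$$p(x)=\frac{x^k-t^k}{x-t},\quad \tilde p(x)=\frac{p(x)}{x-\bar t},\quad q(x)=\frac{x^{2k}-z^{2k}}{x-z},\quad\tilde q(x)=\frac{q(x)}{x-\bar z}$$

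are polynomials, and $\tilde p,\tilde q$ have real coefficients.

Put $D_i=T_i^k-t^k$ and $D=z^{2k}-C^{2k}$. Then

$$D_i\succeq\tau^kI,\qquad c_1D_1+c_2D_2\preceq D,\qquad\kappa D_1\eta=D\eta,$$

where the second relation is (2). Also $p(T)^*p(T)=\tilde p(T)D_1$ and $q(C)^*q(C)=-\tilde q(C)D$. Define

$$\xi=(C-z)^{-1}p(T)\eta,\qquad\xi_i=-\kappa^{-1}(T_i-t)^{-1}q(C)\eta.$$

We claim that $\xi_1=\xi_2=\xi$. By (4),

$$D_i\xi_i=-\kappa^{-1}q(C)p(T)\eta=\kappa^{-1}D\xi.$$

Again by (4),

$$\begin{aligned}
\langle D\xi,\xi\rangle&=-\langle\tilde q(C)p(T)\eta,p(T)\eta\rangle=-\langle\tilde p(T)\tilde q(C)\eta,D_1\eta\rangle=-\kappa^{-1}\langle\tilde q(C)\tilde p(T)\eta,D\eta\rangle,\\
\langle D_i\xi_i,\xi_i\rangle&=\kappa^{-2}\langle\tilde p(T_i)q(C)\eta,q(C)\eta\rangle=-\kappa^{-2}\langle\tilde q(C)\tilde p(T)\eta,D\eta\rangle.
\end{aligned}$$

Thus $\langle D_i\xi_i,\xi_i\rangle=\langle D_i\xi_i,\xi\rangle=\kappa^{-1}\langle D\xi,\xi\rangle$, and so

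$$\sum_{i=1}^2c_i\langle D_i(\xi-\xi_i),\xi-\xi_i\rangle=\langle(c_1D_1+c_2D_2-D)\xi,\xi\rangle\le0.$$

This proves the claim. It follows that

$$(T_i-t)\xi=-\kappa^{-1}q(C)\eta=(C-z)^{-1}D_1\eta=(C-z)^{-1}(T-t)p(T)\eta.$$

Expanding $p$, we obtain

$$\sum_{a=0}^{k-1}t^{k-1-a}G_a(z)=0,\qquad G_a(z)=\big(T_i(C-z)^{-1}-(C-z)^{-1}T\big)T^a\eta.\tag{5}$$

Each $G_a$ is holomorphic on $\mathbb C\setminus[-1,1]$. Near $t=0$, the number $z$ is a nonconstant holomorphic function of $t^k$ with value $\omega$ at $0$. The sum in (5) is therefore holomorphic in $t$ near $0$. It vanishes on a ray, so it vanishes identically. Its $k$ summands involve powers of $t$ from distinct residue classes modulo $k$. Hence each $G_a$ vanishes near $\omega$, and so everywhere.

Expanding $G_a$ at infinity gives

$$T_iC^bT^a\eta=C^bT^{a+1}\eta\qquad(0\le a<k,\ b\ge0).\tag{6}$$

Let $\mathscr K$ be the closed span of the vectors $C^bT^a\eta$ with $0\le a<k$ and $b\ge0$. Since $\kappa T^k\eta=(I-C^{2k})\eta$, equation (6) shows that $\mathscr K$ is invariant under $T_1,T_2,C$. It also shows that, on $\mathscr K$, the operators $T_1$ and $T_2$ coincide and commute with $C$. Then $\kappa T^k+C^{2k}-I$ vanishes on $\mathscr K$, because it vanishes at $\eta$. So (3) holds on $\mathscr K$, and consequently $\mathscr K\subseteq\mathscr H_j$. ∎

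**Remark 4.2.** The proposition does not say that $\mathscr H_j$ is invariant under $A$ or $B$. These operators can map vectors of $\mathscr H_j$ into another space $\mathscr H_{j'}$, or out of all these spaces. Section 5 depends on this freedom.

### 4.2. Spectral masses

For $l\in\mathbb Z$, let $E_l$ and $F_l$ be the orthogonal projections onto $\ker(A^2-4^{-l})$ and $\ker(B^2-4^{-l})$. For $l\ge1$ put

$$z_{jl}=(1-\kappa_j4^{-kl})^{1/(2k)},$$

and note that $\frac12\le z_{jl}^2\le1$.

**Corollary 4.3.**

(a) *For all $\eta\in\mathscr H$, we have $\|E_lA\eta\|=2^{-l}\|E_l\eta\|$ and $\|F_lB\eta\|=2^{-l}\|F_l\eta\|$.*

(b) *On $\mathscr H_j$ we have $E_l=F_{l+j}$. For fixed $l$, the spaces $E_l\mathscr H_j$, $j\ge0$, are mutually orthogonal.*

(c) *If $l\le0$, then $E_l\mathscr H_j=0$. If $l\ge1$ and $\eta\in\mathscr H_j$, then $\|E_lC\eta\|=z_{jl}\|E_l\eta\|$.*

*Proof.* Part (a) holds because $E_l$ commutes with $A$ and $F_l$ commutes with $B$.

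The space $\mathscr H_j$ reduces $A^2$ and $B^2$, so (3) gives $E_l=F_{l+j}$ on it. The projections $F_{l+j}$ have mutually orthogonal ranges. This proves (b).

On $\mathscr H_j$ the operator $C$ commutes with $E_l$. On $E_l\mathscr H_j$ the positive operator $C^{2k}$ is the scalar $1-\kappa_j4^{-kl}$, which is negative when $l\le0$. This proves (c). ∎

## 5. Infinite Linear Systems on the TV Screen

Let $P,Q\in\mathbb Q^{r\times m}$ and $c\in\mathbb Q^r$. The associated *staircase system* asks for vectors $x(l)\in\mathbb R^m$ with $x(0)=0$ and

$$Px(l)+Qx(l-1)=\delta_lc,\qquad x(l)\ge0\qquad(l\ge1).\tag{7}$$

A solution is *finite* if $x(l)=0$ for all large $l$.

**Theorem 5.1.** *Let $n\ge3$ and $k\ge2$. For every system (7) and every integer $R\ge1$ there is a finite set $\mathcal R\subseteq\mathbb Q\langle X,Y,Z\rangle$ with the following properties.*

(i) *If $\mathcal R$ has a zero in $\mathcal D_S^\infty$, then (7) has a solution. If $\mathcal R$ has a zero in $\mathcal D_S$, then (7) has a finite solution.*

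(ii) *If (7) has a solution with all entries at most $R$, then $\mathcal R$ has a zero in $\mathcal D_S^\infty$. If this solution is finite, then $\mathcal R$ has a zero in $\mathcal D_S$.*

*For fixed $k,r,m$, the elements of $\mathcal R$ have bounded degree, and their coefficients are fixed rational polynomials in $R$ and the entries of $P,Q,c$.*

### 5.1. The relations

A *cell* is a pair $o=(i,j)$ with $1\le i\le r$ and $0\le j\le2m+1$. Its *group* is $\lfloor j/2\rfloor\in\{0,\dots,m\}$. Cells in group $\nu\ge1$ will carry copies of the unknown $x_\nu$, and those in group $0$ will carry the right-hand side. Define

$$\gamma_{i,0}=0,\qquad\gamma_{i,1}=-c_i,\qquad\gamma_{i,2\nu}=\tfrac18Q_{i\nu},\qquad\gamma_{i,2\nu+1}=P_{i\nu}\qquad(1\le\nu\le m).$$

Choose a permutation $o\mapsto o'$ of the cells whose cycles are the groups. Enumerate the cells as $o_0,\dots,o_N$, with $o_0=(1,1)$. Let

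$$p_0=1,\qquad p_1=4Z,\qquad p_{\ell+1}=4Zp_\ell-p_{\ell-1}.$$

With $K=50RN$, put

$$w_{o_0}=1,\qquad w_{o_\ell}=K\,XY\,p_\ell(Z)\,X\qquad(1\le\ell\le N).$$

The set $\mathcal R$ consists of the following polynomials:

- **(R1)** $4X^2-1$;
- **(R2)** $\rho\,w_o$ and $\rho\,Yw_o$, for each cell $o=(i,j)$ and each $\rho\in\mathcal R_j$;
- **(R3)** $YZw_{o'}-ZYw_o$, for each cell $o$;
- **(R4)** $\sum_j\big((\gamma_{ij}+1)XZw_{ij}-(\gamma_{ij}-1)2^jZYw_{ij}\big)$, for each $i$.

The last assertion of Theorem 5.1 is clear from this list.

### 5.2. Extracting a solution

*Proof of Theorem 5.1(i).* Let $(\underline A,\eta)$ be a zero, and let $A,B,C$ be the first three entries of $\underline A$. For a cell $o=(i,j)$ put

$$\varphi_o=w_o(A,B,C)\eta,\qquad a_o=C\varphi_o,\qquad b_o=CB\varphi_o.$$

By (R2), both $\varphi_o$ and $B\varphi_o$ lie in $\mathscr H_j$. By Proposition 4.1, so do $a_o$ and $b_o$. For $l\ge1$, Corollary 4.3 gives

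$$\|E_lb_o\|=z_{jl}\|F_{l+j}B\varphi_o\|=2^{-l-j}z_{jl}\|E_l\varphi_o\|=2^{-l-j}\|E_la_o\|.\tag{8}$$

For $l\le0$ we have $E_la_o=E_lb_o=0$. Hence $\|F_lb_o\|=2^{-l}\|F_la_o\|$ for all $l\in\mathbb Z$.

Relation (R3) says that $Ba_{o'}=b_o$. It follows that $\|F_la_{o'}\|=\|F_la_o\|$ for all $l$. We may therefore define

$$\mu_\nu(l)=\|F_{l+2\nu+1}a_o\|^2,$$

using any cell $o$ in group $\nu$. By Corollary 4.3(b),

$$\|E_la_{i,2\nu+1}\|^2=\mu_\nu(l),\qquad\|E_la_{i,2\nu}\|^2=\mu_\nu(l-1).\tag{9}$$

In particular, $\mu_\nu(l)=0$ for $l\le0$.

By (R1), $\varphi_{o_0}=\eta=E_1\eta$. So $\mu_0(l)=\delta_lz_{11}^2\|\eta\|^2$. We rescale $\eta$ to make $\mu_0(l)=\delta_l$.

Finally, (R4) says that

$$A\sum_j(\gamma_{ij}+1)a_{ij}=\sum_j(\gamma_{ij}-1)2^jb_{ij}.$$

Apply $E_l$ and take squared norms. By Corollary 4.3(a), (b) and equation (8),

$$4^{-l}\sum_j(\gamma_{ij}+1)^2\|E_la_{ij}\|^2=4^{-l}\sum_j(\gamma_{ij}-1)^2\|E_la_{ij}\|^2.$$

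Thus $\sum_j\gamma_{ij}\|E_la_{ij}\|^2=0$. By (9), this says that $x_\nu(l)=8^{l-1}\mu_\nu(l)$ solves (7).

If $A$ is a matrix, only finitely many $E_l$ are nonzero, so the solution is finite. ∎

### 5.3. Constructing a zero

*Proof of Theorem 5.1(ii).* Let $x$ be a solution with entries at most $R$, and extend it by $0$ to $l<0$. Put $\mu_0(l)=\delta_l$ and $\mu_\nu(l)=8^{1-l}x_\nu(l)$ for $\nu\ge1$. Define

$$\lambda_{2\nu+1}(l)=\mu_\nu(l),\qquad\lambda_{2\nu}(l)=\mu_\nu(l-1).$$

Then $\lambda_j(l)=0$ for $l\le0$, and

$$0\le\lambda_j(l)\le8^{2-l}R,\qquad\sum_j\gamma_{ij}\lambda_j(l)=0.\tag{10}$$

Within each group, $\lambda_j(l)$ depends only on $l+j$.

*The space.* Let $\mathscr H$ have an orthonormal basis consisting of vectors $\theta_1,\dots,\theta_N$ and, for each cell $o=(i,j)$ and each $l$ with $\lambda_j(l)>0$, five vectors

$$\varphi_o^l,\quad\alpha_o^l,\quad\psi_o^l,\quad\beta_o^l,\quad\zeta_o^l.$$

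Let $\mathscr G$ be the closed span of the vectors $\theta_\ell$ and $\zeta_o^l$, and let $\mathscr F=\mathscr G^\perp$. In the sums below, terms with $\lambda_j(l)=0$ are omitted. Put

$$\varphi_o=\sum_l\frac{\sqrt{\lambda_j(l)}}{z_{jl}}\,\varphi_o^l,\qquad\zeta_o=\sum_l\frac{2^l\sqrt{\lambda_j(l)}}{z_{jl}}\,\zeta_o^l.$$

By (10) these series converge, and $\|\zeta_o\|^2\le128R$.

We say that an operator *swaps* $u$ and $v$ *with weight* $s$ if it maps $u$ to $sv$ and $v$ to $su$.

*The operator $A$.* Let $A\theta_\ell=0$ for $1\le\ell\le N$, and let $A\psi_o^l=2^{-l}\psi_o^l$. Let $A$ swap $\varphi_o^l$ and $\zeta_o^l$ with weight $2^{-l}$.

For fixed $i$ and $l$, the two vectors

$$\sum_j(\gamma_{ij}+1)\sqrt{\lambda_j(l)}\,\alpha_{ij}^l\qquad\text{and}\qquad\sum_j(\gamma_{ij}-1)\sqrt{\lambda_j(l)}\,\beta_{ij}^l\tag{11}$$

have equal norms, by (10). On the span of the $\alpha_{ij}^l$ and $\beta_{ij}^l$, with $j$ varying, choose a symmetric orthogonal map sending the first vector to the second. Let $A$ be $2^{-l}$ times this map there.

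*The operators $B$ and $C$ on $\mathscr F$.* Let $C$ swap $\varphi_o^l$ with $\alpha_o^l$, and $\psi_o^l$ with $\beta_o^l$, both with weight $z_{jl}$.

Let $B$ swap $\varphi_o^l$ with $\psi_o^l$, and $\beta_o^l$ with $\alpha_{o'}^{l'}$, both with weight $2^{-l-j}$. Here $o'=(i',j')$ and $l'+j'=l+j$. Since $\lambda_{j'}(l')=\lambda_j(l)$, this pairs the vectors $\beta$ bijectively with the vectors $\alpha$.

On the four basis vectors of $\mathscr F$ with indices $o$ and $l$, we now have

$$A^2=4^{-l},\qquad B^2=4^{-l-j},\qquad C^2=z_{jl}^2.\tag{12}$$

Hence $A^{2k}+B^{2k}+C^{2k}=I$ on $\mathscr F$.

*The operators $B$ and $C$ on $\mathscr G$.* Write $\theta_0=\zeta_{o_0}^1$ and set

$$C|_{\mathscr G}=\frac14\sum_{\ell=1}^N(\theta_{\ell-1}\theta_\ell^*+\theta_\ell\theta_{\ell-1}^*),\qquad B|_{\mathscr G}=\frac{2z_{11}}K\sum_{\ell=1}^N(\zeta_{o_\ell}\theta_\ell^*+\theta_\ell\zeta_{o_\ell}^*).$$

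Then $\|C|_{\mathscr G}\|\le\frac12$ and $\|B|_{\mathscr G}\|\le\frac2K\sqrt{128RN}\le\frac12$. Also $A^2\preceq\frac14I$ on $\mathscr G$.

The operators $A,B,C$ are bounded and self-adjoint, and $A^2,B,C$ preserve both $\mathscr F$ and $\mathscr G$. Therefore $(A,B,C,0,\dots,0)\in\mathcal D_S^\infty$.

*The relations.* Let $\eta=\varphi_{o_0}=z_{11}^{-1}\varphi_{o_0}^1$. Then (R1) annihilates $\eta$. We have

$$A\eta=(2z_{11})^{-1}\theta_0,\qquad p_\ell(C)\theta_0=\theta_\ell,\qquad A\zeta_o=\varphi_o.$$

It follows that $w_o(A,B,C)\eta=\varphi_o$ for every cell $o$.

The closed span of the basis vectors of $\mathscr F$ belonging to $o$ contains $\varphi_o$ and $B\varphi_o$. It is invariant under $A^2,B^2,C$, and (12) shows that (3) holds on it. This gives (R2).

Next,

$$C\varphi_o=\sum_l\sqrt{\lambda_j(l)}\,\alpha_o^l,\qquad CB\varphi_o=\sum_l2^{-l-j}\sqrt{\lambda_j(l)}\,\beta_o^l.$$

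So (R3) follows from the definition of $B$, and (R4) follows from the action of $A$ on the vectors (11).

If $x$ is finite, then $\mathscr H$ is finite-dimensional. ∎

## 6. Counter Machines and Linear Systems

It remains to simulate computation by staircase systems. We combine three familiar ideas: the simulation of machines by piecewise linear maps [KCG94, SS95], the use of linear programs to carry out computations [DLR79], and the expression of optimality as a vanishing duality gap.

### 6.1. A piecewise linear recursion

**Lemma 6.1.** *Let $W\subseteq\mathbb N$ be recursively enumerable. There are a rational square matrix $M$ with absolute column sums at most $\frac14$, nonnegative integer vectors $b_0\ne0$ and $b_1$, and a coordinate $\mathrm{halt}$, with the following property. For $e\in\mathbb N$ and $b=b_0+eb_1$, define*

$$u(1)=b,\qquad u(l+1)=(Mu(l))_+.\tag{13}$$

*Then the following are equivalent: $e\in W$; $u(l)=0$ for some $l\ge1$; $u_{\mathrm{halt}}(l)\ne0$ for some $l\ge1$.*

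*Proof.* By [Min67], $W$ is the set of inputs on which some counter machine halts. The machine has finitely many states and finitely many counters $t_i\in\mathbb N$. It starts with $t_1=e$ and all other counters zero. Each state $q$ other than the halting state has a counter $i(q)$, a sign $\epsilon(q)=\pm1$ and two successors $q^0,q^+$. In state $q$ the machine moves to $q^0$ if $t_{i(q)}=0$ and to $q^+$ otherwise, and it replaces $t_{i(q)}$ by $(t_{i(q)}+\epsilon(q))_+$. We may assume that it empties its counters before halting.

Use a coordinate $t_i$ for each counter, a coordinate $\pi_q$ for each state, and coordinates $\pi_q',\pi_q''$ for each non-halting state. Consider the simultaneous update

$$\begin{aligned}
t_i&\leftarrow\Big(t_i+\sum_{i(q)=i}\epsilon(q)\pi_q\Big)_+, &\pi_q'&\leftarrow(\pi_q)_+,\\
\pi_p&\leftarrow\Big(\sum_{q^0=p}\pi_q''+\sum_{q^+=p}(\pi_q'-\pi_q'')\Big)_+,\qquad&\pi_q''&\leftarrow(\pi_q-t_{i(q)})_+.
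\end{aligned}$$

Encode a configuration by letting $\pi$ be the indicator vector of its state and $\pi'=\pi''=0$. The initial configuration has the form $b_0+eb_1$. Two updates perform one step of the machine, passing through a nonzero vector with $\pi=0$. The halting configuration is sent to $0$.

Let $\mathrm{halt}$ be the coordinate $\pi_q$ of the halting state. The update is positively homogeneous, so we may multiply its matrix by a small positive rational to obtain $M$. ∎

### 6.2. Removing the nonlinearity

Fix $M$ and $b$ as in Lemma 6.1. Consider nonnegative vectors $u(l),y(l)$ and nonnegative scalars $a(l),v(l),w(l)$, all zero at $l=0$, subject to the following inequalities for $l\ge1$:

$$\begin{aligned}
&u(l)\ge Mu(l-1)+\delta_lb,\\
&y(l-1)\le(a(l-1)+\delta_l)\mathbf 1+M^ty(l),\\
&a(l)\le a(l-1)+\delta_l,\qquad y(l)\le2a(l)\mathbf 1,\\
&v(l)\le b^ty(l),\qquad v(l)\le2\delta_l\mathbf 1^tb,\\
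&w(l)+\mathbf 1^tu(l)\le w(l-1)+v(l).
\end{aligned}\tag{14}$$

**Lemma 6.2.** *In every solution of (14), the sequence $u$ is given by (13). Conversely, (14) has a solution with all entries at most $2\cdot\mathbf 1^tb$, and this solution is finite if the sequence (13) reaches $0$.*

*Proof.* For $l\ge1$ put

$$s(l)=u(l)-Mu(l-1)-\delta_lb,\qquad r(l)=\mathbf 1+M^ty(l+1)-y(l).$$

If $u$ is summable and $y$ is bounded, the mixed terms cancel and give

$$\sum_{l\ge1}\big(r(l)^tu(l)+y(l)^ts(l)\big)=\sum_{l\ge1}\mathbf 1^tu(l)-b^ty(1).\tag{15}$$

Take a solution of (14). The third line gives $a(l)\le1$ and $y(l)\le2\cdot\mathbf 1$. The first two lines then give $s(l)\ge0$ and $r(l)\ge0$. The last two lines give

$$\sum_l\mathbf 1^tu(l)\le v(1)\le b^ty(1).$$

So (15) applies, and all terms on its left-hand side vanish. On the other hand,

$$r(l)+y(l)=\mathbf 1+M^ty(l+1)\ge\tfrac12\mathbf 1.$$

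Hence, in each coordinate, $u(l)$ or $s(l)$ is zero. Both are nonnegative, so $u(l)=(Mu(l-1)+\delta_lb)_+$. This is (13).

Conversely, let $u$ be given by (13). Then $\mathbf 1^tu(l)\le4^{1-l}\mathbf 1^tb$. Let $J_l$ be the coordinate projection onto the support of $u(l)$. By the contraction principle, the equations

$$y(l)=J_l\big(\mathbf 1+M^ty(l+1)\big)\qquad(l\ge1)$$

have a solution with entries of absolute value at most $\frac43$. It satisfies $\mathbf 1+M^ty(l)\ge\frac23\mathbf 1$, so $y(l)\ge0$ and $r(l)\ge0$. By construction $r(l)^tu(l)=y(l)^ts(l)=0$. Thus (15) gives $\sum_l\mathbf 1^tu(l)=b^ty(1)$.

For $l\ge1$, let $a(l)=1$ if $u(l)\ne0$ and $a(l)=0$ otherwise, and put

$$v(l)=\delta_l\,b^ty(1),\qquad w(l)=\sum_{l'>l}\mathbf 1^tu(l').$$

If $u(l)=0$ for some $l\ge1$, then all five sequences vanish from $l$ on. With this observation, the relations just obtained give every inequality in (14). The stated bound holds because $\mathbf 1^tb\ge1$. ∎

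### 6.3. Proof of Theorem 3.1

Apply Lemma 6.1 to $W$ and add slack variables to (14). The result is a staircase system whose size does not depend on $e$ and whose coefficients are affine in $e$. The solution supplied by Lemma 6.2, including its slack variables, is bounded by $R=R_0(1+e)^2$ for a suitable integer $R_0$.

Let $\mathcal R$ be the set given by Theorem 5.1. Multiply its elements by a fixed positive integer to clear denominators, and put $f_e=\sum_{\rho\in\mathcal R}\rho^*\rho$. By Theorem 5.1(ii) and Lemma 2.2, $(f_e)_\star=0$.

If $e\in W$, the solution from Lemma 6.2 is finite, so $f_e$ has a matrix minimizer. Conversely, suppose that $f_e$ has a matrix minimizer. By Theorem 5.1(i), the system has a finite solution. By Lemma 6.2 the sequence (13) then reaches $0$, so $e\in W$. This proves (i).

For (ii), add the equations $u_{\mathrm{halt}}(l)=0$ to the system, and construct $h_e$ from the enlarged system in the same way. If $e\notin W$, the solution from Lemma 6.2 satisfies the new equations, so $(h_e)_\star=0$. If $e\in W$, Lemmas 6.1 and 6.2 show that the enlarged system has no solution. Theorem 5.1(i) and Lemma 2.2 then give $(h_e)_\star>0$.

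The assertions about degrees and coefficients follow from the last sentence of Theorem 5.1. ∎

## 7. Concluding Remarks

In three or more variables, replacing the exponent $2$ in the nc ball by any larger even exponent makes strict positivity, the existence of matrix minimizers and the existence of flat solutions undecidable. The optimal value can still be approximated to any accuracy, and a search for flat solutions may succeed. However, no such search can be given a rule that always recognizes when there is nothing to find. Our objectives are highly structured, so the result is compatible with the experiments on random polynomials in [KP16].

Three questions remain open.

1. Is the non-strict inequality $f\succeq0$ on $\mathcal D_S$ decidable? Our polynomials are sums of hermitian squares, so they give no information about this.
2. What happens on the TV screen in two variables? Our encoding needs one variable for propagation and two more to compare spectral masses.
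3. Does a generic objective on a TV screen have a flat solution, as the experiments suggest?
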